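# On Approximate Partitioning in Variable Block Row Format Under Monotone Cost Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Variable Block Row (VBR) format stores a sparse matrix as dense blocks cut out by contiguous partitions of its rows and columns. Ahrens and Boman price each block with a low-rank table indexed by height and width. They show that the cheapest pair of partitions is NP-hard to find, and they optimize the rows by dynamic programming when the columns are fixed. We determine how much more a polynomial-time algorithm can guarantee.

Fix a width limit $W$ and positive, nondecreasing column factors for the table. Running the dynamic program on each uniform column grid gives an approximation ratio $\rho$, the value of an explicit zero-sum game. For every $\varepsilon>0$, we construct row factors and a large constant height limit such that the table is monotone and ratio $\rho-\varepsilon$ is NP-hard. Over monotone tables with arbitrary height limits and no per-part costs, the optimal ratio is therefore exactly $1+W/(2\sqrt W+1)$ at rank one, for $W\ge3$. At every higher rank it is exactly $W$, which the 1D-VBR format attains without grouping any columns.

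For infinitely many $W$, some monotone rank-two table is NP-hard to approximate within $\Omega(W)$ with height limit $W^3$, and within $\Omega(\sqrt W)$ with height limit $W$. For the number of blocks, the grid gives ratio 2. Under the Unique Games Conjecture, no smaller constant holds for all size limits unless P = NP.

## 1 Introduction

A blocked sparse format saves index storage and permits unrolled, vectorized kernels, at the expense of storing some zeros. In the Variable Block Row (**VBR**) format [2, 3], the blocks come from grouping adjacent rows and adjacent columns. The speed of a kernel depends on the groups that are chosen.

Ahrens and Boman [1] turned this choice into an optimization problem. A block of height $u$ and width $w$ costs $\beta(u,w)$, where $\beta$ is a table of low rank. Their runtime table is measured, pushed toward monotonicity, and truncated to rank three. They prove that the problem is NP-hard, and they give a dynamic program that finds the best row partition for a fixed column partition. Leaving the columns ungrouped yields their **1D-VBR** format. Applying the program to rows and columns in turn yields their alternating heuristic.

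Their work leaves room for a much better two-dimensional partitioner. The gadgets in their reductions change the cost by a factor of at most $7/6$, and their heuristic has no approximation guarantee. We know of no later published bound in either direction.

We show that in the worst case nothing is gained by looking at the matrix when grouping the columns. Let $W$ be the largest permitted width, and fix the table's column factors, which we assume to be positive and nondecreasing. We analyze an algorithm that tries every uniform column grid and runs the dynamic program on each (Theorem 4.1). We then prove that its ratio is optimal over the monotone tables with those column factors, unless P = NP (Theorem 5.1). The ratio can be computed by linear programming, and Table 1 gives it for four families. In particular, 1D-VBR is an optimal approximation algorithm for monotone tables of rank two, and hence for those of rank three.

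| Monotone tables | Optimal ratio | $W=8$ | $W=16$ |
|---|---|---|---|
| Independent of width | $2-1/W$ | 1.88 | 1.94 |
| Rank one ($W\ge3$) | $1+W/(2\sqrt W+1)$ | 2.20 | 2.78 |
| Affine in width, nonnegative coefficients | $\sqrt W+O(1)$ | between 3.19 and 4 | between 4.40 and 5 |
| Rank at most $R$, for any $R\ge2$ | $W$ | 8 | 16 |

*Table 1: Approximation thresholds unless P = NP, without per-part costs. Each is a worst case over the family and over the height limit. The experiments of [1] use $W=8$ and $W=16$.*

The tables in Theorem 5.1 are constructed by the reduction, and their height limit is a constant much larger than $W$. Two further results use smaller height limits. For an explicit monotone rank-two table and infinitely many $W$, ratio $\Omega(W)$ is NP-hard with height limit $W^3$, and ratio $\Omega(\sqrt W)$ is NP-hard with height limit $W$ (Theorem 5.3). For the block count, which is the first cost model of [1], the grid's ratio 2 is optimal for large equal limits under the Unique Games Conjecture (Theorem 5.4). The reductions appear in the appendices.

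## 2 Partitioning

Let $A$ be an $m\times n$ matrix with $N$ nonzeros, and write $[n]=\{1,\dots,n\}$. A **row partition** $\Pi$ divides $[m]$ into intervals, called **parts**, of size at most $U$. A **column partition** $\Phi$ divides $[n]$ into parts of size at most $W$. The limits $U$ and $W$ are the $u_{\max}$ and $w_{\max}$ of [1], and we assume $W\ge 2$.

Parts $I\in\Pi$ and $J\in\Phi$ form a **block** $I\times J$, which is **nonzero** if it contains a nonzero of $A$. **Gap** $j$ lies between positions $j$ and $j+1$. It is **cut** if these positions belong to different parts.

## 3 Partitioning Problem Statement

**Definition 3.1 (Block Partitioning [1]).** Given $A$, find $\Pi$ and $\Phi$ minimizing
$$f(A,\Pi,\Phi)=\sum_{I\in\Pi}\alpha_{\rm row}(|I|)+\sum_{J\in\Phi}\alpha_{\rm col}(|J|)+\sum_{I\times J\text{ nonzero}}\beta(|I|,|J|).$$

We denote the minimum by $\mathrm{OPT}$. All costs are nonnegative rationals. The **table** $\beta$ is **monotone** if it is nondecreasing in each argument.

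A **profile** is a positive, nondecreasing, rational function on $[W]$. Let $G=\{g_1,\dots,g_R\}$ be a set of profiles. A cost model is **generated by** $G$ if
$$\beta(u,w)=\sum_{r=1}^R h_r(u)\,g_r(w)\quad\text{with all }h_r(u)\ge0,$$
and $\alpha_{\rm col}$ is a nonnegative combination of the $g_r$. The profiles are the column factors $\beta_{\rm col}$ of [1]. The block count is generated by $\{1\}$. Up to an additive constant, the memory footprint is generated by $\{1,w\}$.

In all of our lower bounds, $\alpha_{\rm row}=\alpha_{\rm col}=0$. The table and both limits are fixed, so the matrix is the only input.

### 3.1 Related Problems

Rectilinear load balancing also partitions rows and columns contiguously, but it prescribes the number of parts and minimizes the heaviest block. Nicol [4] gave an alternating heuristic for it. Grigni and Manne [5] showed that ratios below 2 are NP-hard, and Gaur, Ibaraki and Krishnamurti [6] achieved ratio 4. Vassilevska and Pinar [7] approximate decompositions into unaligned blocks of fixed size. Ahrens [8] studies contiguous partitions that minimize communication. None of these works addresses Definition 3.1.

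Our upper bound uses the shifted grids of Hochbaum and Maass [9]. The main reduction uses the long code [10] and list decoding in the manner of Håstad [11]. His theorems that random assignments can be optimal are the model for our statement. Like the reductions of [1], ours isolate gadgets with rows and columns of zeros. What is new is the use of block heights to select among column costs, and the resulting exact thresholds.

## 4 Grid Algorithm

For $t\in[W]$ and $0\le o<t$, the **grid** $\Phi_{t,o}$ cuts the column gaps congruent to $o$ modulo $t$.

**Algorithm (GridPartitioner).** For each grid $\Phi_{t,o}$, compute an optimal row partition with the dynamic program of [1]. Return the cheapest pair found.

Each of the $W(W+1)/2$ calls takes $O(R(Um+N)+n)$ time [1]. Define
$$\rho(G)=\min_{p}\ \max_{r\in[R],\,w\in[W]}\ \sum_{t=1}^W p_t\Big(1+\frac{w-1}{t}\Big)\frac{g_r(t)}{g_r(w)},\tag{4.1}$$
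where $p$ ranges over probability distributions on $[W]$. Taking $w=1$ shows that $\rho(G)\ge1$. Taking $p_1=1$ shows that $\rho(G)\le W$.

**Theorem 4.1.** *For every cost model generated by $G$, GridPartitioner returns a pair of cost at most $\rho(G)\cdot\mathrm{OPT}$. Whenever $\beta$ and $\alpha_{\rm col}$ are nondecreasing in the width, the best 1D-VBR partition costs at most $W\cdot\mathrm{OPT}$.*

*Proof.* Let $(\Pi^*,\Phi^*)$ be optimal. Draw $t$ from an optimal $p$ in (4.1), and draw $o$ uniformly. A part $J\in\Phi^*$ of width $w$ has $w-1$ interior gaps, and the grid cuts each with probability $1/t$. Given $t$, the part therefore meets $1+(w-1)/t$ grid parts in expectation, each of width at most $t$. So for every $r$,
$$\mathbb E\sum_{J'\in\Phi_{t,o},\ J'\cap J\ne\emptyset}g_r(|J'|)\le\rho(G)\,g_r(|J|).$$

Every nonzero block of $(\Pi^*,\Phi_{t,o})$ meets a nonzero block of $(\Pi^*,\Phi^*)$ with the same row part. Every grid part meets a part of $\Phi^*$. Summing with the nonnegative coefficients of the model gives $\mathbb E f(A,\Pi^*,\Phi_{t,o})\le\rho(G)\,\mathrm{OPT}$. The algorithm does at least as well.

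For the second claim, split $\Phi^*$ into single columns. Each part and each block breaks into at most $W$ pieces, and no piece costs more than the original. ∎

We will also need the dual of (4.1).

**Lemma 4.2.** *$\rho(G)$ is the largest $\rho$ for which some distribution $q$ on pairs $(r,w)$ satisfies*
$$\mathbb E_q\Big[\Big(1+\frac{w-1}{t}\Big)g_r(t)\Big]\ge\rho\,\mathbb E_q[g_r(w)]\quad\text{for all }t\in[W].\tag{4.2}$$
*An optimal $q$ can be taken to be rational.*

*Proof.* Apply the minimax theorem to the finite rational game (4.1). Divide the maximizer's probability of $(r,w)$ by $g_r(w)$ and renormalize. This reweighting is a bijection on distributions, and it turns the maximizer's guarantee into (4.2). ∎

### 4.1 Alternation

Alternation never increases the cost, so it can follow GridPartitioner without losing the guarantee. Its starting point matters, however.

Let $U=W$ divide $n$, and let $A$ be the $n\times n$ identity. Take the rank-one table $\beta(u,w)=g(u)g(w)$ with $g(1)=1$ and $g(w)=1+\varepsilon$ for $w\geq2$, and no per-part costs. While one side is ungrouped, every partition of the other side has $n$ nonzero blocks, so any grouping raises the cost. Alternation started from ungrouped columns thus stops at cost $n$, although $\mathrm{OPT}\le(1+\varepsilon)^2n/W$.

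## 5 Results

Our main theorem matches Theorem 4.1 for every set of profiles. It is proved in Appendix A.

**Theorem 5.1.** *Fix $W$, a set of profiles $G$, and $\varepsilon>0$. There are a constant $U$ and a monotone table generated by $G$ for which the following holds. Given $A$ and a number $c$, it is NP-hard to distinguish $\mathrm{OPT}\le c$ from $\mathrm{OPT}>(\rho(G)-\varepsilon)c$.*

We say that a family of tables has **threshold** $\rho$ if two conditions hold. Ratio $\rho$ is achievable in polynomial time for all its tables. Every smaller ratio is NP-hard for one of them.

**Corollary 5.2.** *Fix $W$, allow any height limit, and let $\alpha_{\rm row}=\alpha_{\rm col}=0$. Among positive monotone tables:*

1. *those of rank at most $R$ have threshold $W$, for every $R\ge2$;*
2. *those of rank one have threshold $1+W/(2\sqrt W+1)$, for $W\ge3$;*
3. *those generated by $\{1,w\}$ have threshold between $\tau$ and $\lceil\tau\rceil$, where $\tau=(1+\sqrt{4W-3})/2$;*
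4. *those independent of the width have threshold $2-1/W$.*

*Proof.* By Theorems 4.1 and 5.1, it suffices to evaluate $\rho(G)$.

(1) The upper bound is the second claim of Theorem 4.1. For the lower bound, take $G=\{1,g\}$, where $g(1)=1$ and $g(w)=M>1$ for $w\ge2$. Let $p$ be optimal in (4.1). The profile $g$ with $w=1$ gives $p_1+(1-p_1)M\le\rho(G)\le W$, so $p_1\to1$ as $M\to\infty$. The constant profile with $w=W$ gives $\rho(G)\ge p_1W$.

(2) A positive monotone table of rank one is generated by a single profile $g$. Let $\rho=\rho(\{g\})$, take $q$ from Lemma 4.2, and put $z=\mathbb E_q[w-1]$ and $\mu=\mathbb E_q[g(w)]$. Then (4.2) says that $g(t)\ge\rho\mu\,t/(t+z)$. Averaging over $t\sim q$ gives
$$1/\rho\ge\mathbb E_q[t/(t+z)].$$
The function $t/(t+z)$ is concave in $t$. Among distributions with mean $1+z$, its expectation is therefore smallest for the one supported on $\{1,W\}$, which gives $W$ probability $z/(W-1)$. Hence
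$$\frac1\rho\ge1-\frac{Wz}{(W+z)(1+z)}\ge1-\frac{W}{(\sqrt W+1)^2}=\frac{2\sqrt W+1}{(\sqrt W+1)^2}.$$
The second inequality uses $(W+z)(1+z)\ge z(\sqrt W+1)^2$, which is an equality at $z=\sqrt W$.

Conversely, $\sqrt W<W-1$ when $W\ge3$. For rational $z$ near $\sqrt W$, take $g(t)=t/(t+z)$ and the same two-point distribution. The left side of (4.2) then equals 1 for every $t$. So $\rho\ge1/\mu$, which tends to $(\sqrt W+1)^2/(2\sqrt W+1)=1+W/(2\sqrt W+1)$.

(3) Here (4.1) becomes $\min_p\max\{1+(W-1)\mathbb E[1/t],\ \mathbb E[t]\}$, and $\tau=1+(W-1)/\tau$. Jensen's inequality gives the lower bound. Taking $t=\lceil\tau\rceil$ gives the upper bound.

(4) For $G=\{1\}$, the best choice is $t=W$. ∎

Part (1) has a direct reading for 1D-VBR. For its hard tables, it is NP-hard to undercut the best 1D-VBR partition by an $\varepsilon/W$ fraction. This holds even under the promise that some VBR partition is $W-\varepsilon$ times cheaper. Indeed, if $\mathrm{OPT}\le c$, the best 1D-VBR partition costs at most $Wc$. Either it already costs at most $(W-\varepsilon)c$, or the promise holds and the saving would bring it to that level.

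The next theorem, proved in Appendix B, needs only polynomial height limits.

**Theorem 5.3.** *For an integer $b>1000$, consider the monotone rank-two table*
$$\beta(u,w)=b^{\lfloor(\lceil\log_bu\rceil+\lceil\log_bw\rceil)/2\rfloor}.$$
*Block Partitioning is NP-hard to approximate within $b/1000$ when $(U,W)=(b^3,b)$, and also when $(U,W)=(b^2,b^2)$.*

For the block count, $\beta\equiv1$, Theorem 4.1 gives ratio $2-1/W$. This table cannot be tailored to a reduction, so Appendix C uses a different argument.

**Theorem 5.4.** *Assume the Unique Games Conjecture. For every $\varepsilon>0$ there is a limit $U=W$ for which the minimum number of nonzero blocks is NP-hard to approximate within $2-\varepsilon$.*

A recent preprint [15] gives a proof of the conjecture [14], which would remove the assumption. Our other results do not use it.

## 6 Conclusions

Over monotone tables with given column factors and arbitrary height limits, the dynamic program of [1] on uniform column grids has the best possible polynomial-time guarantee, unless P = NP. Over all monotone tables of rank two or more, the grid of width one already attains that guarantee. A better partitioner must therefore exploit more than low rank and monotonicity, such as a small height limit or the way a particular kernel's cost depends on height.

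These are worst-case statements. We prove no lower bound for a measured table or for the memory footprint. For monotone tables with $U=W$, our bounds leave the threshold between $\Omega(\sqrt W)$ and $W$.

## A Beating the Grid Is NP-Hard

We prove Theorem 5.1 by reduction from Label Cover.

**Definition A.1 (Label Cover).** An instance is a bipartite graph on $X\cup Y$ in which all vertices of $X$ have equal degree, with a map $\pi_e:\Sigma\to\Gamma$ for each edge $e$. A labeling $\sigma$ assigns elements of $\Sigma$ to $X$ and elements of $\Gamma$ to $Y$. It satisfies $e=xy$ if $\pi_e(\sigma(x))=\sigma(y)$.

For every $\delta>0$ there are fixed alphabets $\Sigma,\Gamma$ for which the following is NP-hard [12, 13]: distinguish instances in which all edges can be satisfied from those in which at most a $\delta$ fraction can.

Column partitions will encode the labels of $Y$, and row heights will encode the labels of $X$. A height selects a collection of column intervals for which the rows must pay. Under a satisfying labeling, each selected interval is exactly one column part. Without a good labeling, the intervals are nearly independent of the column partition, and they cost as much as they would against a grid.

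Scale the profiles so that all their values are at least 1. This does not change $\rho=\rho(G)$. Fix an integer $B\ge W\max_rg_r(W)$ and put $\eta=\varepsilon/(\rho+5)$. Take a rational optimal $q$ from Lemma 4.2, and let $\mu=\mathbb E_q[g_r(w)]\ge1$. Setting $t=1$ in (4.2) shows that $\rho\mu\le B$. Let $q_r$ be the probability of index $r$, and discard the indices with $q_r=0$.

### A.1 Columns

Given $\Phi$, the **$r$-price** of an interval $J$ of at most $W$ columns is
$$\sum_{J'\in\Phi,\ J'\cap J\ne\emptyset}g_r(|J'|).$$
It lies in $[1,B]$, and it equals $g_r(|J|)$ if $J\in\Phi$.

Fix an integer $L\ge3WB/\eta$. A **segment** is a run of $L+W-1$ columns. A random **request** is a pair $(r,J)$. We draw $(r,w)$ from $q$, and let $J$ be an interval of width $w$ whose first position is uniform in $[L]$. The price of the request in a given segment is the $r$-price of $J$ there. Since $q$ is rational, a random request is a uniform element of a finite multiset $\Omega$, whose elements we treat as distinct.

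**Lemma A.2.** *For every $\Phi$ and every segment, a random request has expected price at least $\rho\mu-\eta$.*

*Proof.* Consider a part of width $t$ that lies within positions $W,\dots,L$ of the segment. Exactly $t+w-1$ of the $L$ intervals of width $w$ meet it. By (4.2), it contributes at least $(t/L)\rho\mu$ to the expectation. Such parts cover at least $L-3W$ columns, and $3W\rho\mu/L\le\eta$. ∎

Put $\ell=|\Omega|B^2R^2/\eta^2$, and take a Label Cover instance with $\delta=\eta/(RB\ell)$. The matrix has one segment for each triple $(y,z,p)\in Y\times\Omega^\Gamma\times[P]$, where the constant $P$ is chosen below. Consecutive segments are separated by $W$ zero columns, so no part meets two segments.

A **probe** is a request placed in a segment. For $x\in X$ and $a\in\Sigma$, we generate a probe as follows. Choose an edge $e=xy$ at $x$, a vector $z\in\Omega^\Gamma$ and a copy $p\in[P]$, uniformly and independently. Place the request $z_{\pi_e(a)}$ in segment $(y,z,p)$.

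Let $\mathcal D_{x,a,r}$ be this distribution conditioned on the request having index $r$. Let $C_{x,a,r}(\Phi)$ be the expected price of a probe drawn from it.

**Lemma A.3.** *Suppose that no labeling satisfies more than a $\delta$ fraction of the edges. Then for every $P$ and every $\Phi$,*
$$\mathbb E_{x}\sum_rq_r\min_aC_{x,a,r}(\Phi)\ge\rho\mu-3\eta.$$

*Proof.* Fix $y$. For $\omega\in\Omega$, let $F_\omega(z)\in[0,B]$ be the price of $\omega$ in segment $(y,z,p)$, averaged over $p$. Let $\Omega_r$ consist of the requests with index $r$. For $b\in\Gamma$, define
$$Q_{y,r}(b)=\sum_{\omega\in\Omega_r}\mathbb E_z\big[F_\omega(z)\mathbf 1[z_b=\omega]\big],\qquad \bar Q_{y,r}=\frac1{|\Omega|}\sum_{\omega\in\Omega_r}\mathbb E_z[F_\omega(z)].$$
Both lie in $[0,B]$. Lemma A.2 gives $\sum_r\bar Q_{y,r}\ge\rho\mu-\eta$.

For fixed $\omega$, the functions $\chi_{b,\omega}(z)=\mathbf 1[z_b=\omega]-1/|\Omega|$ are orthogonal as $b$ varies. Each has squared norm at most $1/|\Omega|$. Bessel's inequality gives $\sum_b\langle F_\omega,\chi_{b,\omega}\rangle^2\le B^2/|\Omega|$. By Cauchy–Schwarz,
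$$\sum_b\big(Q_{y,r}(b)-\bar Q_{y,r}\big)^2\le|\Omega|\sum_{\omega\in\Omega_r}\sum_b\langle F_\omega,\chi_{b,\omega}\rangle^2\le|\Omega|B^2.$$
Hence the list $\mathcal L_{y,r}=\{b:Q_{y,r}(b)<\bar Q_{y,r}-\eta/R\}$ has at most $\ell$ elements.

Now fix $r$, and let $a(x)$ minimize $C_{x,a,r}$. Let $\theta$ be the fraction of edges $e=xy$ with $\pi_e(a(x))\in\mathcal L_{y,r}$. Label each $x$ by $a(x)$, and label each $y$ by a random element of its list, or arbitrarily if the list is empty. In expectation this satisfies at least a $\theta/\ell$ fraction of the edges. So $\theta\le\delta\ell=\eta/(RB)$, and
$$\mathbb E_x\,q_rC_{x,a(x),r}=\mathbb E_{e=xy}\,Q_{y,r}(\pi_e(a(x)))\ge\mathbb E_{e=xy}\,\bar Q_{y,r}-\frac{\eta}{R}-\theta B\ge\mathbb E_{e=xy}\,\bar Q_{y,r}-\frac{2\eta}R.$$
Summing over $r$ completes the proof. ∎

### A.2 Rows

Enumerate the pairs of a label in $\Sigma$ and a profile index as $(a_k,r_k)$, for $k\in[K]$. Choose an integer $\lambda\ge\max\{B,\ KB^2/\eta,\ (KB/\eta)^2\}$. Set
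$$H_0=0,\qquad H_k=\lambda^{2k}\ \ (k\in[K]),\qquad U=H_K,\qquad\Lambda=\lambda^{K+1}.$$
A height $u$ has **class** $k$ if $H_{k-1}<u\le H_k$. For such $u$, define
$$\beta(u,w)=\lambda^kg_{r_k}(w).$$
This table is generated by $G$. It is monotone because $1\le g_r\le B\le\lambda$. It describes $K$ kernels, with each block padded to the next kernel height. A taller kernel costs more per call and less per row.

A **stripe** is a run of $U$ rows. We generate a random stripe in three steps.

1. Choose $x\in X$ uniformly, and choose $r$ with probability $q_r$.
2. For each $k$, let $e_k=1$ if $r_k=r$ and $e_k=B$ otherwise. Put $d_k=e_k\Lambda/\lambda^k$, so that $d_k\ge\lambda$.
3. For each $k$ and each residue $i$ modulo $H_k$, draw $d_k$ independent probes from $\mathcal D_{x,a_k,r_k}$. These are the probes **of class $k$**. Each one fills its interval with nonzeros in all rows of the stripe that are congruent to $i$ modulo $H_k$.

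A stripe has at most $T=\sum_kH_kB\Lambda/\lambda^k$ probes. Choose $P\ge BT^2/\eta$.

Since $T$ is a constant and the probabilities involved are fixed rationals or uniform choices from sets of polynomial size, the random stripe is a uniform element of a multiset of polynomial size $S$. We can list this multiset in polynomial time. The matrix $A$ consists of all $S$ stripes, separated by runs of $U$ zero rows. No row part meets two stripes. Thus the cost of any pair of partitions is $S$ times the expected cost of a random stripe.

### A.3 Cost of a Satisfiable Instance

Let $\sigma$ satisfy every edge. In segment $(y,z,p)$, make the interval of $z_{\sigma(y)}$ one part. Leave all other columns ungrouped. In a stripe with choices $(x,r)$, let $k$ be the class with $(a_k,r_k)=(\sigma(x),r)$, and use row parts of height exactly $H_k$.

The cost of the stripe is at most the sum of the costs of its probes taken separately. There are $H_jd_j$ probes of class $j$, and each meets $U/\max(H_j,H_k)$ row parts. In each such part, a probe costs $\lambda^k$ times the $r$-price of its interval.

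* If $j=k$, the interval is a column part, because $\pi_e(\sigma(x))=\sigma(y)$. These probes cost $U\Lambda\,\mathbb E_q[g_r(w)\mid r]$ in expectation.
* If $j>k$, the probes cost at most $Ud_j\lambda^kB\le U\Lambda B^2/\lambda$.
* If $j<k$, they cost at most $Ud_j\lambda^kB\,H_j/H_k\le U\Lambda B^2/\lambda$.

Averaging over $r$ and using $KB^2/\lambda\le\eta$, we obtain
$$\mathrm{OPT}\le c:=SU\Lambda(\mu+\eta).\tag{A.1}$$

### A.4 Cost of an Unsatisfiable Instance

Suppose that at most a $\delta$ fraction of the edges can be satisfied, and fix any $\Pi$ and $\Phi$. For a row $i$ of a stripe, let $M_{i,k}\in[1,B]$ be the mean price of the $d_k$ probes of class $k$ that fill that row.

Call a stripe **clean** if its probes lie in distinct segments. The copies $p$ are uniform and independent. So, given $(x,r)$, a stripe fails to be clean with probability at most $T^2/P\le\eta/B$.

Consider a row part $I$ of class $k$ that meets a clean stripe. Its rows in the stripe have distinct residues modulo $H_k$. Their probes of class $k$ are therefore distinct, and no column part meets two of them. The blocks of $I$ consequently cost at least
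$$\lambda^k\sum_{i}d_kM_{i,k}=\Lambda\sum_ie_kM_{i,k},$$
where $i$ ranges over the rows of $I$ in the stripe. If $r_k\ne r$, then $e_kM_{i,k}\ge B$, which is at least every $M_{i,k'}$. Hence, whatever $\Pi$ is, a clean stripe costs at least
$$\Lambda\sum_{i=1}^U\ \min_{k:\,r_k=r}M_{i,k}.\tag{A.2}$$

Condition on $(x,r)$, but not on cleanliness. For $r_k=r$, the variable $M_{i,k}$ is the mean of at least $\lambda$ independent samples in $[0,B]$, each with expectation $C_{x,a_k,r}(\Phi)$. Its expected absolute deviation is at most $B/\sqrt\lambda\le\eta/K$. Summing the deviations over $k$ gives
$$\mathbb E\min_{k:\,r_k=r}M_{i,k}\ge\min_aC_{x,a,r}(\Phi)-\eta.$$

The expression (A.2) never exceeds $U\Lambda B$. Discarding the stripes that are not clean thus loses at most $U\Lambda\eta$ in expectation. Averaging over $(x,r)$ and applying Lemma A.3 yields
$$\mathrm{OPT}\ge SU\Lambda(\rho\mu-5\eta).\tag{A.3}$$

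Since $\mu\ge1$ and $\eta=\varepsilon/(\rho+5)$, we have $\rho\mu-5\eta>(\rho-\varepsilon)(\mu+\eta)$. So (A.1) and (A.3) give the required gap. The table depends only on $G$ and $\varepsilon$. This proves Theorem 5.1. ∎

## B Polynomial Height Limits Suffice for Large Gaps

We prove Theorem 5.3. It is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least $1/9$ of the clauses [11]. Let $M$ be the number of clauses.

In this appendix, a part of size $u$ has **class** $\lceil\log_bu\rceil$. A block with classes $(i,j)$ costs $b^{\lfloor(i+j)/2\rfloor}$, and $i+j\le4$ under either pair of limits. Rows of the table whose classes have equal parity are proportional, so the rank is two.

### B.1 From Formulas to Tests

We introduce row variables and column variables, whose values are classes. A **test** $(x,y;i,j)$ consists of a row variable, a column variable and a pair of classes. Suppose that $(x,y)$ takes the values $(k,l)$.

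* The test **fails** if $(k,l)=(i,j)$.
* The test is **cleared** if $(k,l)\ne(i,j)$ and, in addition, $i+j$ is even or $k+l$ is odd.

To **pin** a fresh pair of variables to $(0,1)$ or $(1,0)$, add a test for every other pair of classes. The intended values clear all these tests, and any other values fail one. A pin uses at most 8 tests.

We give each clause its own fresh variables and at most 26 tests, with two properties. If none of the clause's tests fails, the clause is satisfied. Conversely, a satisfying assignment extends to one that clears all the tests. Apart from the pins, every test below has $i+j$ even, so it is cleared whenever it does not fail.

*Case $(U,W)=(b^3,b)$.* The variables of the formula are column variables, with class 1 meaning true. Two pins provide the constants true and false.

Take a fresh row variable $x$ with the four tests $(x,y_i;i,i\bmod2)$, for $i=0,1,2,3$. It can avoid failure exactly when $y_0\vee\neg y_1\vee y_2\vee\neg y_3$ holds. With the constants, this expresses any clause that has at most two literals of each sign. A clause with three literals of one sign is equivalent to $(\ell_1\vee\ell_2\vee\neg v)\wedge(v\vee\ell_3)$ for some value of a fresh literal $v$ of that sign. At most $14+8$ tests are used.

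*Case $(U,W)=(b^2,b^2)$.* The variables of the formula are row variables, with class 2 meaning true and class 0 meaning false. We read class 1 as false. Let the clause involve $x_1,x_2,x_3$, and let $n_t\in\{0,2\}$ be the class of $x_t$ that falsifies its literal.

Two pins provide a row variable $x^*$ and a column variable $y^*$, both of class 1. The three tests $(x_t,y^*;1,1)$ exclude class 1 for the $x_t$. With a fresh row variable $x$ and fresh column variables $y,y'$, add
$$\begin{gathered}(x_1,y;n_1,0),\quad(x_2,y;n_2,2),\quad(x,y;1,1),\\(x,y';0,0),\quad(x,y';2,0),\quad(x^*,y';1,1),\quad(x_3,y';n_3,2).\end{gathered}$$

Suppose that all three literals are false and no test fails. The first line forces $y=1$ and then $x\ne1$. The second line then excludes every value of $y'$, a contradiction. If the first, second or third literal is true, take $(y,x,y')$ to be $(0,1,0)$, $(2,1,0)$ or $(1,0,2)$, respectively. At most $16+3+7$ tests are used.

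### B.2 From Tests to Blocks

For each pair of classes $(i,j)$, we need a **pattern** made of $P\times P$ tiles, each of size $U\times W$. Choose the tiles independently. A tile is **active** with probability $b^{\lceil(i+j)/2\rceil-2}$, and it is zero otherwise. An active tile is nonzero on the product of a uniformly random residue class of rows modulo $b^i$ and one of columns modulo $b^j$. Each entry is then nonzero with probability $\delta_{ij}=b^{-\lfloor(i+j)/2\rfloor-2}$.

Let $\eta=1/468$. For large $P$, some outcome has both of the following properties.

1. At most $2P^2b^{\lceil(i+j)/2\rceil-2}$ tiles are active.
2. For all sets $X$ of rows and $Y$ of columns, $X\times Y$ contains at least $\delta_{ij}(|X||Y|-\eta P^2UW)$ nonzeros.

Indeed, by Hoeffding's inequality, each individual condition fails with probability $e^{-\Omega(P^2)}$, while there are only $2^{P(U+W)}$ pairs $(X,Y)$. The patterns depend only on $b$ and the limits, so they are constants of the reduction. Put $Z=P^2UW/b^2$.

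Give each row variable $P$ runs of $U$ rows, and each column variable $P$ runs of $W$ columns. Separate the runs by $U$ zero rows or $W$ zero columns. For each test $(x,y;i,j)$, place the pattern for $(i,j)$ where the runs of $x$ cross those of $y$. The nonzeros of $A$ are the union of these patterns.

Suppose that the formula is satisfiable, and take values that clear all tests. Divide each run of a variable with value $k$ into parts of size $b^k$. Consider a test $(x,y;i,j)$ whose variables have values $(k,l)$. Each of its active tiles occupies $UW/b^{\max(i,k)+\max(j,l)}$ blocks. By property 1, the test costs at most $2Zb^e$, where
$$e=\Big\lfloor\frac{k+l}2\Big\rfloor-\Big\lfloor\frac{i+j}2\Big\rfloor-(k-i)_+-(l-j)_+\le\frac{\mathbf 1[i+j\text{ odd}]-|k-i|-|l-j|}2.$$
The test is cleared, and distinct pairs with odd sums are at distance at least 2. So the right side is negative. As $e$ is an integer, $e\le-1$. Therefore $\mathrm{OPT}\le52MZ/b$.

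Now suppose that every assignment violates at least $M/9$ clauses, and fix any partitions. Let each variable independently pick a uniform row or column from its runs, and take as its value the class of the part containing it.

A block with classes $(i,j)$ meets at most one tile position. It contains at most one nonzero from the tests with pair $(i,j)$, because the tests are distinct and those nonzeros have spacings $b^i$ and $b^j$. For each test $(x,y;i,j)$, apply property 2 to the rows of $x$ in parts of class $i$ and the columns of $y$ in parts of class $j$. This gives
$$f(A,\Pi,\Phi)\ge Z\sum_{\text{tests}}\big(\Pr[\text{the test fails}]-\eta\big)\ge Z\Big(\frac M9-26M\eta\Big)=\frac{MZ}{18}.$$
The two cases differ by a factor of at least $b/936$. This proves Theorem 5.3. ∎

## C Ratio Two Is Optimal for the Block Count

We prove Theorem 5.4 using a result of Khot, Kindler, Mossel and O'Donnell [16]. Assume the Unique Games Conjecture. Then for every $\delta>0$ there is a modulus $q$ for which the following is NP-hard. Given a multiset of equations $x_j\equiv x_i+c\pmod q$, distinguish value at least $1-\delta$ from value at most $\delta$. Here the **value** is the largest fraction of equations that can be satisfied together. We may assume $i\ne j$, since an equation with $i=j$ holds either always or never.

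We first make the system bipartite, with at most one equation per pair of variables. Replace each equation by $y_j\equiv x_i+c$, where the $y_j$ are new variables. The value does not decrease. It grows by a factor of at most 4, as we see by giving each original variable the value of $x_i$ or $y_i$ at random.

Next take a prime $p\ge\delta^{-2}$ that is at least the number of equations, and of polynomial size. Replace each variable by copies indexed by $\mathbb F_p^2$. Number the equations by distinct elements $e\in\mathbb F_p$. Impose equation $e$ between copies $(s_1,s_2)$ and $(t_1,t_2)$ of its two variables whenever $s_2+t_2+s_1t_1=e$. Each pair of copies now carries at most one equation.

For each $e$, these pairs form a $p$-regular bipartite graph. Two left vertices have one common neighbor if their first coordinates differ, and none otherwise. So the second singular value is $\sqrt p$, and there are at most $|X||Y|/p+\sqrt{p|X||Y|}$ edges between sets $X$ and $Y$. Take $X$ and $Y$ to be the copies with values $a$ and $a+c$, and sum over $a$. The satisfied fraction of the $p^3$ edges exceeds the probability that two independent random copies satisfy the equation by at most $1/\sqrt p$. The new system therefore has value at least $1-\delta$ in the first case and at most $5\delta$ in the second. Let $E$ be its number of equations.

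Set $U=W=q$, and fix an integer $T\geq 2$. Give each $x$-variable a run of $Tq$ rows and each $y$-variable a run of $(T+1)q$ columns. Separate the runs by $q$ zero rows or columns. For an equation $y\equiv x+c$ with $0\le c<q$, put nonzeros at positions $(h,h+c)$, for $h\in[Tq]$, of the tile where the two runs cross. The number of nonzero blocks in this tile is
$$1+\big|\{h\in[Tq-1]:\text{row gap }h\text{ or column gap }h+c\text{ is cut}\}\big|.$$

Given an assignment, cut each run at its ends and at the gaps congruent to its variable's value. A satisfied equation costs at most $T+1$, and any other costs at most $2T+1$. In the first case, then, $\mathrm{OPT}\le E(T+1+\delta T)$.

In the second case, fix any partitions. Among any $q$ consecutive gaps, at least one is cut. For each $k\in[T-1]$, select a cut gap in $[(k-1)q+1,kq]$ in every row run, and a cut gap in $[kq,(k+1)q-1]$ in every column run. Each selected gap corresponds to some $h\in[Tq-1]$ in the count above. So a tile has at least $2T-1$ blocks, unless a selected row gap $h$ and a selected column gap $h'$ satisfy $h'=h+c$.

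Give each variable the residue of one of its selected gaps, chosen at random. The equation of each exceptional tile then holds with probability at least $1/T^2$. At most a $5\delta T^2$ fraction of the tiles can therefore be exceptional, and
$$\mathrm{OPT}\ge E(1-5\delta T^2)(2T-1).$$
Taking $T$ large and then $\delta$ small makes the ratio between the two cases exceed $2-\varepsilon$. This proves Theorem 5.4. ∎
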